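\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ef}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{How efficient can a Stein test for the Gompertz family be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two classical departures from the Gompertz law are a Makeham term, which acts at young ages, and frailty, which acts at old ages. We determine how well the Stein-type test of Dobler and Ebner can detect both when the shape parameter $\eta=e^{-L}$ is small, as it is for human lifetimes. Our criterion is Pitman efficiency, so the sample size tends to infinity before $L$ does. Under maximum likelihood estimation, and for every weight function that depends on neither the shape nor the data, the smaller of the two efficiencies is at most $(\kappa_1+o(1))z/\sqrt L$ along a sequence $L\to\infty$. Here $z$ is determined by level and power, and $\kappa_1\approx0.31$ is explicit. The weight $e^{-s}$ attains this bound, while every other exponential weight loses a power of $\eta$. We also find the optimal constant over all fixed smooth kernels of at most exponential growth; numerically, it is less than five per cent larger. The bounds stem from a trade-off between the two efficiencies that holds for all $\eta\le1$. A version of the trade-off for two seven-dimensional families of alternatives holds for all regular asymptotically linear estimators.
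\end{abstract}

\section{Introduction}\label{sec:intro}

The Gompertz law states that mortality grows exponentially with age. When demographers doubt it, they usually have one of two explanations in mind. The first is an age-independent background risk, introduced by Makeham \cite{Mak}. The second is unobserved heterogeneity, or frailty, which slows the growth of mortality among the oldest, see \cite{VMS}. Tests directed at these alternatives and their local power are studied in \cite{Pat} and \cite{BG}, respectively. An omnibus test of fit should be reasonably sensitive to both.

Dobler and Ebner \cite{DE} built a weighted $L^2$-type test for the Gompertz family from a Stein characterisation due to \cite{BE}. They studied its limit null distribution, a parametric bootstrap and consistency. In their simulations the power depends markedly on the parameter $a$ of the weight $e^{-as}$. They suggest $a\approx1.5$ as a default, and they name a better choice of $a$ and other estimators as possible routes to more power. Other tests for this family can be found in \cite{LM,DO,CKL}. Kernel Stein tests have been developed for lifetimes in \cite{FRXG} and for composite hypotheses in \cite{KGBF}. We know of no result that bounds what can be achieved, across the Gompertz family, by the choice of a weight or kernel.

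The aim of this article is to give such a bound, with its exact constant. To be precise, let $GO(\eta,b)$ be the law with survival function
\[
\exp\big(-\eta(e^{bx}-1)\big),\qquad x\ge0,
\]
where $\eta>0$ is the shape and $b>0$ the rate. Given positive i.i.d.\ observations $X_1,\dots,X_n$, the hypothesis is
\[
H_0:\ X_1\sim GO(\eta,b)\ \text{ for some }\eta,b>0 .
\]
We consider true shapes $\eta=e^{-L}\le1$. The number $L$ equals $b$ times the modal age at death, so that a rate of $0.1$ per year and a modal age of $85$ give $L=8.5$. By comparison, the null distributions simulated in \cite{DE} have $L\le\log2$.

Let $\Ef_M(L)$ and $\Ef_F(L)$ be the Pitman efficiencies of the test against Makeham and gamma frailty alternatives, relative to the best directed tests, at level $\alpha$ and power $\beta$. Put $z=\Phi^{-1}(1-\alpha)+\Phi^{-1}(\beta)$, with $\Phi$ the standard normal distribution function. For maximum likelihood estimation we prove that
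\begin{equation}\label{eq:main}
\max_{w}\ \liminf_{L\to\infty}\ \sqrt L\,\min\{\Ef_M(L),\Ef_F(L)\}=z\kappa_1,\qquad \kappa_1\approx0.311,
\end{equation}
where $w$ runs through all fixed weight functions, and that $w(s)=e^{-s}$ is a maximiser. If fixed smooth kernels of at most exponential growth are admitted too, $\kappa_1$ is replaced by $\kappa_0\approx0.325$. For $a=1.5$, the test needs of the order of $\eta^{-1/2}$ times as many observations as the directed test to detect frailty.

The local power of quadratic tests at a given null distribution is a classical subject, see \cite{Neu,Gre}. Janssen \cite{Jan} showed that a test can have high local power in only finitely many orthogonal directions. This does not prevent a test from doing well in two prescribed directions, and such tests can be designed, see \cite{BRS}. The obstruction found here is of another kind: it arises because one weight has to serve all values of a nuisance parameter.

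The plan is the following. Section~\ref{sec:stat} places the statistic in a larger class. Section~\ref{sec:limit} gives the limit law under local alternatives and defines the efficiency. The bounds are stated in Section~\ref{sec:bounds}, and the examples that attain them in Section~\ref{sec:tuning}. Section~\ref{sec:disc} discusses their scope. The proofs are collected in the appendix.

\section{The test statistics in hazard form}\label{sec:stat}

Let $\widehat b_n$ be a scale equivariant estimator of the rate, let $\widehat\eta_n$ be a scale invariant estimator of the shape, and put $Y_j=\widehat b_nX_j$. By a \emph{weight} we mean a positive continuous function $w$ on $(0,\infty)$ with $\int_0^\infty(1+s^2)w(s)\dd s<\infty$. The statistic of \cite{DE} is
\[
T_n=\frac1n\int_0^\infty\Big(\sum_{j=1}^n\big[(\widehat\eta_ne^{Y_j}-1)\min\{Y_j,s\}-\mathbf 1\{Y_j\le s\}\big]\Big)^2w(s)\dd s ,
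\]
and it is denoted by $T_{n,a}$ if $w(s)=e^{-as}$, $a>0$.

More generally, for a map $\varphi$ from $[0,\infty)$ to a real separable Hilbert space $\HH$, let
\begin{equation}\label{eq:T}
T_n(\varphi)=\frac1n\Big\|\sum_{j=1}^n\Big(\varphi(Y_j)-\widehat\eta_n\int_0^{Y_j}\varphi(x)e^x\dd x\Big)\Big\|^2 .
\end{equation}
The summands are martingale residuals, which are familiar from survival analysis, see \cite{Hjo,FRXG}. If $\varphi=g+g'$, the $j$th summand equals
\[
g'(Y_j)+(1-\widehat\eta_ne^{Y_j})g(Y_j)+\widehat\eta_ng(0).
\]
This is the Stein operator of the Gompertz law, including its boundary term. In particular $T_n=T_n(\varphi_w)$, where
\[
\HH=L^2(w(s)\dd s),\qquad \varphi_w(x)(s)=\min\{x,s\}+\mathbf 1\{x\le s\}.
\]
What matters below is that the passage from $g$ to $\varphi$ does not involve the shape.

We call $\varphi$ a \emph{feature} if either $\varphi=\varphi_w$ for a weight $w$, or $\varphi$ is continuously differentiable, is not affine, and satisfies $\|\varphi'(x)\|\le Ce^{Cx}$ for some $C$. The second case covers kernel Stein statistics of the rescaled data, for instance with a Gaussian or inverse multiquadric kernel of fixed bandwidth: take for $g$ the canonical feature map of the kernel. A feature never depends on $n$, on $\eta$ or on the data.

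\section{Local alternatives and Pitman efficiency}\label{sec:limit}

By scale invariance we may take $b=1$. Let $X\sim GO(\eta,1)$ with $\eta=e^{-L}$, and let
\[
\Lambda_L(x)=e^{-L}(e^x-1)
\]
be its cumulative hazard. Denote by $Q_L$ the orthogonal projection in $L^2(\PP^X)$ onto the complement of the affine functions. It acts coordinatewise on $\HH$-valued maps. The operator
\[
\M r(x)=r(x)-\int_0^xr\dd\Lambda_L
\]
is an isometry from $L^2(\PP^X)$ onto its subspace of centred functions, see \cite{RW,EJ}. We say that a path of laws $(P_\varepsilon)_{\varepsilon\ge0}$ starting at $\PP^X$ has \emph{direction} $r$ if it is differentiable in quadratic mean with score $\M r$. Thus $r$ is the first-order relative change of the hazard. The Makeham and gamma frailty hazards
\[
\eta(e^x+\varepsilon)\qquad\text{and}\qquad\frac{\eta e^x}{1+\varepsilon\Lambda_L(x)}
\]
have the directions $e^{-x}$ and $-\Lambda_L(x)$. The parameters $\eta$ and $b$ correspond to $r_1(x)=1/\eta$ and $r_2(x)=1+x$. Hence the efficient information in direction $r$ is $I(r)=\E[(Q_Lr)(X)^2]$.

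We call the estimators \emph{regular} if, at each shape, they are asymptotically linear with a centred square integrable influence function whose covariance with the score vector is the identity matrix. With $\mathbf r=(r_1,r_2)^\top$ and $\mathcal I=\E[\mathbf r\mathbf r^\top(X)]$, such an influence function has the form $\M(\mathcal I^{-1}\mathbf r+\delta)$, where both components of $\delta=(\delta_1,\delta_2)^\top$ are orthogonal to the affine functions. They may depend on $L$ in any way. For the maximum likelihood estimators, $\delta=0$.

The following result is of a standard type, and we include it to fix the form of the limit.

\begin{theorem}\label{thm:limit}
Let $\varphi$ be a feature, let the estimators be regular, and let $(P_\varepsilon)$ have direction $r$. Put
\[
\widetilde\varphi=Q_L\varphi-\sum_{i=1}^2\delta_i\,\E[\varphi(X)r_i(X)],\qquad
K=\E[\widetilde\varphi(X)\otimes\widetilde\varphi(X)],\qquad \mu=\E[\widetilde\varphi(X)r(X)].
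\]
For samples from $P_{t/\sqrt n}$, $t\ge0$, the statistic $T_n(\varphi)$ converges in distribution to $\|\mathcal W+t\mu\|^2$, where $\mathcal W$ is centred Gaussian in $\HH$ with covariance operator $K$.
\end{theorem}

Fix $0<\alpha<\beta<1$, and let $z>0$ be as in the introduction. We assume that the critical values converge in probability under $H_0$ to the $(1-\alpha)$-quantile $c_\alpha$ of $\|\mathcal W\|^2$. This is the purpose of the bootstrap in \cite{DE}, and by contiguity the convergence persists under local alternatives. For $\mu\neq0$, let $t_*$ be the smallest $t>0$ with $\PP(\|\mathcal W+t\mu\|^2>c_\alpha)=\beta$. The best test directed at $r$ has limiting power $\Phi(t\sqrt{I(r)}-\Phi^{-1}(1-\alpha))$, see \cite[Chapter 15]{vdV}. The \emph{Pitman efficiency} is therefore
\[
\Ef(r,L)=\frac{z^2}{I(r)\,t_*^2},
\]
and we set $\Ef(r,L)=0$ if $\mu=0$. Its reciprocal is the factor by which the sample size must exceed that of the directed test. The sign of $r$ is irrelevant, and we write
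\[
\Ef_M(L)=\Ef(e^{-x},L),\qquad \Ef_F(L)=\Ef(\Lambda_L,L).
\]
For general estimators we use the larger families
\[
\Ef_M^*(L)=\inf_p\Ef\big(p(x)e^{-x},L\big),\qquad \Ef_F^*(L)=\inf_p\Ef\big(\Lambda_L\,p(\Lambda_L),L\big),
\]
where $p$ runs through the non-zero polynomials of degree at most six. The first family adds a polynomial background risk to the hazard. The second bends the hazard at the ages where most deaths occur.

\section{Lower bounds for the sample size}\label{sec:bounds}

Our first result says that efficiency against frailty, accumulated over a range of shapes, must be paid for exponentially in efficiency against a Makeham term.

\begin{theorem}\label{thm:trade}
There are $c,C>0$, depending only on $\alpha$ and $\beta$, such that the following holds for every feature and every $L\ge0$.
\begin{enumerate}
\item[(a)] With the maximum likelihood estimators,
\[
\Ef_M(L)\le C\exp\Big(-c\int_0^L\Ef_F(\ell)^2\dd\ell\Big).
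\]
\item[(b)] With any regular estimators, the same inequality holds for $\Ef_M^*$ and $\Ef_F^*$.
\end{enumerate}
If the integrand is not measurable, the upper integral is meant.
\end{theorem}

For example, if $\Ef_F\ge\epsilon$ on $[0,L]$ in case (a), then $\Ef_M(L)\le C\eta^{c\epsilon^2}$. In both cases, and for $L\ge2$, the infimum over $[0,L]$ of the smaller efficiency is at most a constant times $\sqrt{(\log L)/L}$, uniformly in the feature and the estimators. The proof rests on the fact that, for maximum likelihood estimation, $K/\eta$ increases with $L$ as an operator, at a relative rate that is bounded below by a multiple of $\Ef_F^2$.

\begin{remark}
An inefficient estimator can raise the power of a test of fit in selected directions, see \cite{DKO}. Theorem~\ref{thm:limit} shows that two functions, $\delta_1$ and $\delta_2$, are available for this. That is why part (b) is formulated for families of alternatives. We have not tried to minimise the degree six.
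\end{remark}

To state the exact bounds, let $\gamma$ be Euler's constant and $\psi$ the digamma function. Put $\iota=1-6/\pi^2$ and
\[
q(\xi)=\frac{\pi}{\iota\cosh(\pi\xi)}\Big|i\xi-\frac12-\frac6{\pi^2}\Big(\psi\big(\tfrac12+i\xi\big)+\gamma\Big)\Big|^2 ,
\]
\[
\kappa_0=\Big(\frac1{4\pi}\int_\R q(\xi)^2\dd\xi\Big)^{1/2},\qquad
\kappa_1=\frac1\pi\int_\R\frac{q(\xi)}{1+4\xi^2}\dd\xi .
\]
Numerical quadrature gives $\kappa_0\approx0.325$ and $\kappa_1\approx0.311$. These decimal values are not used in any proof.

\begin{theorem}\label{thm:sharp}
With the maximum likelihood estimators, every feature satisfies
\[
\liminf_{L\to\infty}\sqrt L\,\min\{\Ef_M(L),\Ef_F(L)\}\le z\kappa_0 .
\]
For the statistic $T_n$ with an arbitrary weight, $\kappa_0$ can be replaced by $\kappa_1$.
\end{theorem}

\section{The tuning parameter and the optimal kernel}\label{sec:tuning}

We now determine the efficiencies of all the statistics $T_{n,a}$. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants, which may depend on $a$, $\alpha$ and $\beta$, for all large $L$.

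\begin{theorem}\label{thm:phase}
With the maximum likelihood estimators, and as $L=\log(1/\eta)\to\infty$, the test based on $T_{n,a}$ satisfies
\[
\begin{array}{|l|l|l|}\hline
\text{tuning parameter}&\Ef_M(L)&\Ef_F(L)\\ \hline
0<a<1&\asymp\eta^{1-a}&\asymp1\\
a=1&\sim z/\sqrt L&\sim z\kappa_1/\sqrt L\\
1<a<2&\asymp1&\asymp\eta^{a-1}\\
a\ge2&\asymp1&\asymp\eta L^2\\ \hline
\end{array}
\]
Moreover $\kappa_1<1$. Hence \eqref{eq:main} holds, and $a=1$ is the only tuning parameter that attains the maximum.
\end{theorem}

The constant $\kappa_0$ is attained as well, and the bounds fail if the weight may depend on the estimated shape. Let
\begin{equation}\label{eq:u}
u(y)=\iota^{-1/2}\Big(e^y-1-\frac6{\pi^2}(y+\gamma)\Big)\exp\Big(\frac y2-e^y\Big),\qquad y\in\R .
\end{equation}

\begin{theorem}\label{thm:ex}
Suppose that the maximum likelihood estimators are used.
\begin{enumerate}
\item[(a)] Let $\HH=L^2(0,\infty)$ and $\varphi(x)(s)=(1+c_*e^{-s})^{1/2}e^{-x/2}u(x-s)$, where $c_*$ is a sufficiently large constant. Then $\varphi$ is a feature, and $\sqrt L\min\{\Ef_M(L),\Ef_F(L)\}\to z\kappa_0$.
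\item[(b)] The test based on $T_{n,2}+\widehat\eta_n^{1/2}\,T_{n,1/2}$ has $\liminf_{L\to\infty}\min\{\Ef_M(L),\Ef_F(L)\}>0$.
\end{enumerate}
\end{theorem}

\section{Discussion and outlook}\label{sec:disc}

For the criterion \eqref{eq:main}, the search for a better fixed weight ends at $e^{-s}$, and a change of kernel gains less than five per cent. A gain in order is possible if the weight follows the estimated shape, as in Theorem~\ref{thm:ex}(b). Data-driven tuning parameters and bandwidths are likewise outside the scope of our bounds.

The results concern local alternatives and uncensored data, and $n$ tends to infinity first. The constants in Theorem~\ref{thm:sharp} are limits in $L$, and we make no claim about their accuracy for a given $L$ or $n$. In particular, there is no conflict with the good performance of $a=1.5$ in the simulations of \cite{DE}. We note, however, that for the $1{,}000$ lifetimes between $40$ and $99$ years in Table~6 of that paper, the test rejects exactly for the listed values $a\le1$. This is in line with Theorem~\ref{thm:phase}, although it does not follow from it.

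It remains open to find the exact constant for general estimators, and to determine how large $n$ must be in terms of $\eta$ before the limiting efficiencies apply.

\begin{thebibliography}{99}\small
\bibitem{BE} S. Betsch and B. Ebner. Fixed point characterizations of continuous univariate probability distributions and their applications. \emph{Ann. Inst. Statist. Math.}, 73:31--59, 2021.
\bibitem{BRS} P. J. Bickel, Y. Ritov and T. M. Stoker. Tailor-made tests for goodness of fit to semiparametric hypotheses. \emph{Ann. Statist.}, 34:721--741, 2006.
\bibitem{BG} M. B\"ohnstedt and J. Gampe. Detecting mortality deceleration: likelihood inference and model selection in the gamma-Gompertz model. \emph{Statist. Probab. Lett.}, 150:68--73, 2019.
\bibitem{CKL} S. U. Can, E. V. Khmaladze and R. J. A. Laeven. Goodness-of-fit testing for point processes in large populations. arXiv:2605.15814, 2026.
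\bibitem{DO} A. Desgagn\'e and F. Ouimet. Omnibus goodness-of-fit tests for univariate continuous distributions based on trigonometric moments. arXiv:2507.18591, 2025.
\bibitem{DE} D. Dobler and B. Ebner. Is the Gompertz family a good fit to your data? arXiv:2302.01639, 2023.
\bibitem{DKO} F. C. Drost, W. C. M. Kallenberg and J. Oosterhoff. The power of EDF tests of fit under non-robust estimation of nuisance parameters. \emph{Statist. Decisions}, 8:167--182, 1990.
\bibitem{EJ} B. Efron and I. M. Johnstone. Fisher's information in terms of the hazard rate. \emph{Ann. Statist.}, 18:38--62, 1990.
\bibitem{Ess} C.-G. Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 9:290--308, 1968.
\bibitem{FRXG} T. Fern\'andez, N. Rivera, W. Xu and A. Gretton. Kernelized Stein discrepancy tests of goodness-of-fit for time-to-event data. arXiv:2008.08397, 2020.
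\bibitem{Gre} G. G. Gregory. On efficiency and optimality of quadratic tests. \emph{Ann. Statist.}, 8:116--131, 1980.
\bibitem{Hjo} N. L. Hjort. Goodness of fit tests in models for life history data based on cumulative hazard rates. \emph{Ann. Statist.}, 18:1221--1258, 1990.
\bibitem{Jan} A. Janssen. Global power functions of goodness of fit tests. \emph{Ann. Statist.}, 28:239--253, 2000.
\bibitem{KGBF} O. Key, A. Gretton, F.-X. Briol and T. Fern\'andez. Composite goodness-of-fit tests with kernels. arXiv:2111.10275, 2021.
\bibitem{LM} A. Lenart and T. I. Missov. Goodness-of-fit tests for the Gompertz distribution. \emph{Comm. Statist. Theory Methods}, 45:2920--2937, 2016.
\bibitem{Mak} W. M. Makeham. On the law of mortality and the construction of annuity tables. \emph{J. Inst. Actuaries}, 8:301--310, 1860.
\bibitem{Neu} G. Neuhaus. Asymptotic power properties of the Cram\'er--von Mises test under contiguous alternatives. \emph{J. Multivariate Anal.}, 6:95--110, 1976.
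\bibitem{Pat} S. C. Patricio. Boundary inference for the Makeham term in mortality models. arXiv:2610.03685, 2026.
\bibitem{RW} Y. Ritov and J. A. Wellner. Censoring, martingales, and the Cox model. \emph{Contemp. Math.}, 80:191--219, 1988.
\bibitem{Sev} B. A. Sevast'yanov. A class of limit distributions for quadratic forms of normal stochastic variables. \emph{Theory Probab. Appl.}, 6:337--340, 1961.
\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{VMS} J. W. Vaupel, K. G. Manton and E. Stallard. The impact of heterogeneity in individual frailty on the dynamics of mortality. \emph{Demography}, 16:439--454, 1979.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms, and we list eigenvalues in decreasing order. By enlarging $\HH$, we may assume that it is infinite-dimensional.

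\subsection{The limit law and its power}

\emph{Proof of Theorem \ref{thm:limit}.}
We first work under $GO(\eta,1)$. For $\vartheta=(\eta',b)^\top$ near $\vartheta_0=(\eta,1)^\top$, put
\[
\xi_\vartheta(x)=\varphi(bx)-\eta'\int_0^{bx}\varphi(y)e^y\dd y ,
\]
so that $\xi_{\vartheta_0}=\M\varphi$. Let $\mathbb G_n$ be the empirical process and $\widehat\vartheta=(\widehat\eta_n,\widehat b_n)^\top$. We claim that $\mathbb G_n(\xi_{\widehat\vartheta}-\xi_{\vartheta_0})=o_\PP(1)$.

For the term $\mathbf 1\{bx\le\cdot\}$ that occurs in $\varphi_w(bx)$, this holds in supremum norm by Donsker's theorem, and hence in $\HH$. All other terms are Lipschitz in $\vartheta$ with the square integrable constant $Ce^{Cx}$. Cover the ball of radius $R/\sqrt n$ about $\vartheta_0$ by a number of balls of radius $\epsilon/\sqrt n$ that does not depend on $n$. At each centre the increment of $\mathbb G_n$ has second moment $O(1/n)$, and its oscillation within the small balls is at most $\epsilon O_\PP(1)$. As $\widehat\vartheta-\vartheta_0=O_\PP(n^{-1/2})$, the claim follows.

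Every feature is continuous and of at most exponential growth. By Fubini's theorem and dominated convergence,
\[
\E\xi_\vartheta(X)=\int_0^\infty\varphi(bx)(\eta e^x-\eta'be^{bx})e^{-\Lambda_L(x)}\dd x
=-\E[\varphi(X)\mathbf r(X)^\top](\vartheta-\vartheta_0)+o(|\vartheta-\vartheta_0|).
\]
Inserting the linear representation of $\widehat\vartheta$ gives $n^{-1/2}\sum_j\xi_{\widehat\vartheta}(X_j)=\mathbb G_n\M\widetilde\varphi+o_\PP(1)$. Since $\M$ is an isometry, $\M\widetilde\varphi(X)$ has covariance $K$, and its covariance with the score $\M r(X)$ is $\mu$. The central limit theorem in $\HH\times\R$ and Le Cam's third lemma finish the proof.\hfill$\square$

\medskip
Let $\mathcal W$ be centred Gaussian with covariance $K\ne0$. We call $m\in\HH$ a \emph{critical shift} for $K$ if $\|\mathcal W+m\|^2$ exceeds the $(1-\alpha)$-quantile of $\|\mathcal W\|^2$ with probability $\beta$.

\begin{lemma}\label{lem:shift}
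\begin{enumerate}
\item[(a)] Every critical shift satisfies $c\|K\|_\HS\le\|m\|^2\le C\|K\|_\HS$, where $c$ and $C$ depend only on $\alpha$ and $\beta$.
\item[(b)] Let $m_n$ be critical for $K_n$, with $\langle K_nm_n,m_n\rangle\to0$. Suppose that $\|K_n\|_\HS^2\to h\in(0,\infty)$ and that, for each $j$, the $j$th eigenvalue of $K_n$ tends to $\lambda_j$. Put $g=h-\sum_j\lambda_j^2$. Then $\liminf\|m_n\|^2\ge z\sqrt{2g}$. If $\lambda_1=0$, then $\|m_n\|^2\to z\sqrt{2h}$.
\end{enumerate}
\end{lemma}

\emph{Proof.}
(a) We may assume $\|K\|_\HS=1$. Then $U=\|\mathcal W\|^2-\tr K$ has variance $2$, and
\[
\|\mathcal W+m\|^2-\tr K=U+\|m\|^2+2\langle\mathcal W,m\rangle,\qquad
\E\langle\mathcal W,m\rangle^2=\langle Km,m\rangle\le\|m\|^2 .
\]
By Chebyshev's inequality, the $(1-\alpha)$-quantile of $U$ is bounded, and the power tends to $1$ as $\|m\|\to\infty$, uniformly in $K$.

If $\lambda_j$ are the eigenvalues of $K$, then $|\E e^{iyU}|=\prod_j(1+4y^2\lambda_j^2)^{-1/4}\le(1+4y^2)^{-1/4}$. Esseen's inequality \cite{Ess} gives
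\[
\sup_x\PP(|U-x|\le\epsilon)\le C\epsilon\int_{-1/\epsilon}^{1/\epsilon}|\E e^{iyU}|\dd y\le C\sqrt\epsilon .
\]
So the power tends to $\alpha$ as $\|m\|\to0$, again uniformly in $K$.

(b) Let $G_0,G_1,\dots$ be independent and standard normal. The variables $U_n$ belonging to $K_n$ converge in law to
\[
U=\sqrt{2g}\,G_0+\sum_{j\ge1}\lambda_j(G_j^2-1),
\]
compare \cite{Sev}. Indeed, the logarithm of the characteristic function of $\lambda(G_1^2-1)$ is $-y^2\lambda^2+O(|y\lambda|^3)$, and the cubes of the eigenvalues of $K_n$ beyond the $d$th sum to $O(d^{-1/2})$, uniformly in $n$. The law of $U$ is continuous because $h>0$.

Along any subsequence on which the quantiles converge to some $x$ and $\|m_n\|^2\to\Delta$, we get $\PP(U>x)=\alpha$ and $\PP(U+\Delta>x)=\beta$. For $g>0$ this describes a randomised test of $\mathcal N(0,2g)$ against $\mathcal N(\Delta,2g)$. The Neyman--Pearson lemma yields $\Delta\ge z\sqrt{2g}$, with equality if all $\lambda_j$ vanish.\hfill$\square$

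\subsection{Dependence on the shape}

Let $\pi_L(\mathrm dx)=e^{x-\Lambda_L(x)}\dd x$ on $[0,\infty)$, which is $e^L$ times the law of $X$. Put
\[
B_L(f_1,f_2)=\int Q_Lf_1\,Q_Lf_2\dd\pi_L,\qquad \K_L=\int Q_L\varphi\otimes Q_L\varphi\dd\pi_L .
\]
The function $f_1$ may be $\HH$-valued, and one of the two projections in $B_L$ may be omitted.

\begin{lemma}\label{lem:flow}
If $f_1$ and $f_2$ do not depend on $L$ and are bounded by $Ce^{Cx}$, then
\[
\frac{\mathrm d}{\mathrm dL}B_L(f_1,f_2)=\int\Lambda_L\,Q_Lf_1\,Q_Lf_2\dd\pi_L .
\]
Likewise, $\K_L$ has the derivative $D_L=\int\Lambda_L\,Q_L\varphi\otimes Q_L\varphi\dd\pi_L\ge0$ in trace norm.
\end{lemma}

\emph{Proof.}
The density of $\pi_L$ has logarithmic derivative $\Lambda_L$ with respect to $L$, and its doubly exponential decay permits differentiation under the integral. The coefficients of the affine function $f_i-Q_Lf_i$ are therefore smooth in $L$. So the derivative of $Q_Lf_i$ is affine, and it is orthogonal to the other factor. Only the derivative of the measure remains.\hfill$\square$

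\medskip
Let $\lambda_j(L)$ be the eigenvalues of $\K_L$, and put
\[
N_d(L)=\Big(\sum_{j>d}\lambda_j(L)^2\Big)^{1/2},\qquad N=N_0 .
\]
By Lemma~\ref{lem:flow}, all these functions are continuous and nondecreasing. Also $N>0$, since $\varphi$ is not affine.

For a direction $r$, let $\nu=B_L(r,r)^{-1/2}\int\widetilde\varphi\,r\dd\pi_L$. Rescaling Theorem~\ref{thm:limit} by $e^{L/2}$ shows that, if $\nu\neq0$,
\begin{equation}\label{eq:crit}
z\,\Ef(r,L)^{-1/2}\,\nu\quad\text{is a critical shift for }e^LK .
\end{equation}
Lemma~\ref{lem:shift}(a) now gives
\begin{equation}\label{eq:rho}
c\rho\le\Ef(r,L)\le C\rho,\qquad\text{where}\quad\rho=\frac{\|\nu\|^2}{\|e^LK\|_\HS}\le1 .
\end{equation}
Here $\rho=0$ if $\nu=0$. The bound $\rho\le1$ follows from the Cauchy--Schwarz inequality, because $\widetilde\varphi$ is orthogonal to the affine functions. For maximum likelihood estimation, $e^LK=\K_L$.

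We need some estimates that are uniform in $L\ge0$. We may write $X-L=\log(\eta+E)$, where $E=\Lambda_L(X)$ is standard exponential. The map $\eta\mapsto\log(\eta+E)$ is continuous from $[0,1]$ to $L^4$, and its values have positive variance. Hence the affine functions have an orthonormal basis $p_1,p_2$ in $L^2(\PP^X)$ with $|p_i(x)|\le C(1+|x-L|)$.

Let $p$ have degree at most six and a coefficient vector of unit length. The variable $Ep(E)$ never lies in the span of $1$ and $\log(\eta+E)$. By compactness,
\begin{equation}\label{eq:late}
I(r)\ge c\quad\text{and}\quad\int\frac{r^2}{\Lambda_L}\dd\pi_L\le C_0B_L(r,r)\qquad\text{for }r=\Lambda_Lp(\Lambda_L),
\end{equation}
with absolute constants. For $r(x)=p(x)e^{-x}$ we have
\[
\E|r(X)p_i(X)|\le C\eta\int_0^\infty|p(x)|(1+|x-L|)e^{-\Lambda_L(x)}\dd x\le C\eta(1+L)^8 ,
\]
and therefore
\begin{equation}\label{eq:proj}
|r(x)-Q_Lr(x)|\le C\eta(1+L)^8(1+|x-L|).
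\end{equation}
Also $\Lambda_L|r|\le\eta|p|$, and $B_0(r,r)\le B_L(r,r)\le\int_0^\infty r^2e^x\dd x$ by Lemma~\ref{lem:flow}. Thus, with absolute constants,
\begin{equation}\label{eq:early}
c\le B_L(r,r)\le C,\qquad\int(\Lambda_LQ_Lr)^2\dd\pi_L\le C\eta(1+L)^{16}\le Ce^{-L/2}\qquad\text{for }r=p(x)e^{-x}.
\end{equation}

\emph{Proof of Theorem \ref{thm:trade}.}
We treat both parts at once, with $d=0$ and $p\equiv1$ in (a), and with $d=2$ in (b). Let $\rho_M$ and $\rho_F$ be the infima of $\rho$ over the respective directions. By \eqref{eq:rho} it suffices to prove the inequality for them.

Let $P_L$ project onto the orthogonal complement of $d$ leading eigenvectors of $\K_L$. By the min-max principle,
\begin{equation}\label{eq:minmax}
N_d(L)=\|P_L\K_LP_L\|_\HS\le\|P\K_LP\|_\HS
\end{equation}
for every orthogonal projection $P$ whose kernel has dimension at most $d$. In case (b), choose a $P$ that annihilates the two vectors $\E[\varphi(X)r_i(X)]$. Then $P\widetilde\varphi=PQ_L\varphi$. So in both cases $\|e^LK\|_\HS\ge N_d(L)$.

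\emph{Late alternatives.} Fix $L>0$. Let $r=\Lambda_Lp(\Lambda_L)$ and $m=B_L(\varphi,r)$. In case (b), choose $p\ne0$ such that $r$ is orthogonal to $\delta_1$ and $\delta_2$ and $P_Lm=m$. These are four linear conditions. In both cases $\int\widetilde\varphi\,r\dd\pi_L=m=P_Lm$.

Apply the Cauchy--Schwarz inequality to $m=\int P_LQ_L\varphi\,Q_Lr\dd\pi_L$ and to $m=\int Q_L\varphi\,r\dd\pi_L$. With \eqref{eq:late}, this yields the operator inequalities
\[
m\otimes m\le B_L(r,r)\,P_L\K_LP_L,\qquad m\otimes m\le C_0B_L(r,r)\,D_L .
\]
Hence $\|m\|^4\le C_0B_L(r,r)^2\tr(P_L\K_LP_LD_L)$, and $m=0$ if $N_d(L)=0$.

By \eqref{eq:minmax}, the function $t\mapsto\|P_L\K_tP_L\|_\HS^2-N_d(t)^2$ is nonnegative and vanishes at $t=L$. Wherever the monotone function $N_d$ is differentiable, we thus have $\tr(P_L\K_LP_LD_L)=N_d(L)N_d'(L)$. It follows that almost everywhere
\begin{equation}\label{eq:zeta}
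\rho_F^2\le\zeta:=\min\{1,C_0N_d'/N_d\},
\end{equation}
where $\zeta=0$ on $\{N_d=0\}$.

\emph{Early alternatives.} Fix $0\le\ell\le L$. Let $r=p(x)e^{-x}$ and $m(t)=B_t(\varphi,r)$. In case (b), choose $p$ with coefficient vector of unit length such that $r$ is orthogonal to $\delta_1$ and $\delta_2$ at the shape $e^{-L}$, and such that
\[
P_Lm(L)=m(L),\qquad P_\ell m(\ell)=m(\ell).
\]
These are six linear conditions on seven coefficients. By \eqref{eq:early}, Lemma~\ref{lem:flow} and the Cauchy--Schwarz inequality,
\[
\|m(\ell)\|^2\le CN_d(\ell),\qquad
\|P_Lm'(t)\|^2\le Ce^{-t/2}\|P_L\K_tP_L\|_\op\le Ce^{-t/2}N_d(L)\quad(t\le L).
\]
Now $m(L)=P_Lm(\ell)+\int_\ell^LP_Lm'(t)\dd t$. So $\rho_M(L)=0$ if $N_d(L)=0$, and otherwise
\begin{equation}\label{eq:ratio}
\rho_M(L)\le C\Big(\frac{N_d(\ell)}{N_d(L)}+e^{-\ell/2}\Big).
\end{equation}

Finally, put $J=\int_0^L\zeta$ and $\ell=J/2$. Since $\zeta\le1$, we have $\ell\le L$ and $\int_\ell^L\zeta\ge J/2$. The increment of a nondecreasing function is at least the integral of its derivative. Applied to $\log N_d$, this gives $N_d(\ell)\le N_d(L)e^{-J/(2C_0)}$, which is also true if $N_d(\ell)=0$. By \eqref{eq:ratio}, $\rho_M(L)\le Ce^{-cJ}$ with absolute constants, and \eqref{eq:zeta} completes the proof.\hfill$\square$

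\subsection{The exact constants}

From now on the maximum likelihood estimators are used, and constants may depend on $\varphi$. An estimate containing $\theta$ is asserted for every $\theta\in(0,1/2)$, with a constant depending on $\theta$. In this sense, bounds of the form $Ce^{-\theta|y|}$ are preserved under convolution. We write $(k\star v)(s)=\int_\R k(x-s)v(x)\dd x$.

A jointly measurable family $(v_\ell)_{\ell\ge\ell_0}$ of functions supported in $[0,\infty)$ is said to have \emph{profile} $v$ if $v_\ell(\ell+y)\to v(y)$ for each $y$ as $\ell\to\infty$, and
\begin{equation}\label{eq:profile}
\int v_\ell(x)e^{x/2}\dd x=\int xv_\ell(x)e^{x/2}\dd x=0,\qquad|v_\ell(x)|e^{\Lambda_\ell(x)/2}\le Ce^{-\theta|x-\ell|}.
\end{equation}
We then put $\nu^v_\ell=\int\varphi(x)v_\ell(x)e^{x/2}\dd x$ and $S_v(\ell)=\|\nu_\ell^v\|^2$.

The main example comes from frailty. We have $\E\log E=-\gamma$, $\operatorname{Var}(\log E)=\pi^2/6$ and $\operatorname{Cov}(E,\log E)=1$. Hence
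\begin{equation}\label{eq:QL}
Q_L\Lambda_L(x)=\Lambda_L(x)-1-c_L(x-L+\gamma_L),\qquad c_L\to6/\pi^2,\quad\gamma_L\to\gamma,\quad I(\Lambda_L)\to\iota .
\end{equation}
Since $\Lambda_L(x)\ge e^{x-L}-1$, the functions
\[
u_L(x)=I(\Lambda_L)^{-1/2}\,Q_L\Lambda_L(x)\,e^{(x-L)/2-\Lambda_L(x)},\qquad x\ge0,
\]
have the profile $u$ from \eqref{eq:u}. Moreover, $\nu_L^u$ is the vector $\nu$ in \eqref{eq:crit} for $r=\Lambda_L$.

For a family with profile $v$ and $\ell\le L$, let $h_\ell(x)=v_\ell(x)e^{-x/2+\Lambda_L(x)}$. In $L^2(\pi_L)$ these functions are orthogonal to the affine functions. As $\Lambda_L\le(\Lambda_\ell+\Lambda_t)/2$ for $\ell,t\le L$, their inner products satisfy
\begin{equation}\label{eq:gram}
\mathcal G_L(\ell,t)=\int v_\ell v_te^{\Lambda_L}\dd x,\qquad|\mathcal G_L(\ell,t)|\le Ce^{-\theta|\ell-t|},\qquad\mathcal G_L(\ell,\ell+y)\to(v\star v)(y),
\end{equation}
where the limit is taken as $\ell\to\infty$ and $L-\ell\to\infty$. Schur's test, applied to the kernel $\mathcal G_L$, gives
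\begin{equation}\label{eq:bessel}
\Big\|\int_{\ell_0}^Lh_\ell\otimes h_\ell\dd\ell\Big\|_\op\le C .
\end{equation}
Define $A:L^2(\pi_L)\to\HH$ by $Ah=\int Q_L\varphi\,h\dd\pi_L$, and put $\Sigma_L=A^*A$. Then $AA^*=\K_L$, so $\Sigma_L$ has the same non-zero eigenvalues as $\K_L$. Furthermore,
\begin{equation}\label{eq:Sigma}
\nu_\ell^v=Ah_\ell,\qquad S_v(\ell)=\langle\Sigma_Lh_\ell,h_\ell\rangle .
\end{equation}

Next, identify $L^2(w(s)\dd s)$ with $L^2(0,\infty)$ through multiplication by $\sqrt w$. Up to an additive term that does not depend on $x$, and is thus removed by $Q_L$, the feature $\varphi_w$ becomes
\begin{equation}\label{eq:form}
\varphi(x)(s)=\omega(s)^{1/2}e^{-x/2}k(x-s)
\end{equation}
with $\omega(s)=e^sw(s)$ and $k(y)=k_1(y):=(1+y)e^{y/2}\mathbf 1\{y\le0\}$. Whenever a feature has this form with $|k(y)|\le Ce^{-\theta|y|}$, we have
\begin{equation}\label{eq:Sv}
\begin{gathered}
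S_v(\ell)=\int_0^\infty\omega(s)(k\star v_\ell)(s)^2\dd s,\\
|(k\star v_\ell)(\ell+y)|\le Ce^{-\theta|y|},\qquad(k\star v_\ell)(\ell+y)\to(k\star v)(y).
\end{gathered}
\end{equation}
With $\varsigma=1/2+i\xi$, the Fourier transforms are
\[
\int k_1(y)e^{i\xi y}\dd y=\frac{\varsigma-1}{\varsigma^2},\qquad
\int u(y)e^{i\xi y}\dd y=\frac{\Gamma(\varsigma)}{\sqrt\iota}\Big(\varsigma-1-\frac6{\pi^2}(\psi(\varsigma)+\gamma)\Big).
\]
Their squared moduli are $4/(1+4\xi^2)$ and $q(\xi)$. By Plancherel's theorem,
\begin{equation}\label{eq:planch}
\|k_1\star k_1\|_2^2=2,\qquad\|k_1\star u\|_2^2=2\kappa_1,\qquad\|u\star u\|_2^2=2\kappa_0^2 .
\end{equation}

\emph{Proof of Theorem \ref{thm:sharp}.}
Let $\kappa=\kappa_1$ if $\varphi=\varphi_w$, and $\kappa=\kappa_0$ otherwise. This suffices, because $\kappa_1\le\kappa_0$ by the Cauchy--Schwarz inequality. If the claim fails, there is $\sigma>1$ such that
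\begin{equation}\label{eq:contra}
L\min\{\Ef_M(L),\Ef_F(L)\}^2\ge\sigma z^2\kappa^2\qquad\text{for all large }L .
\end{equation}
Fix $\sigma'\in(1,\sigma)$. We show that the Makeham alternative limits the growth exponent of $N^2$ to $\sigma'$, while the frailty alternative forces it to be at least $\sigma$.

\emph{Step 1: growth of $N$.} By \eqref{eq:contra}, \eqref{eq:rho} and \eqref{eq:ratio} with $\ell=2\log L$, we have
\[
N(L)\le C\sqrt L\,N(2\log L)\qquad\text{for }L\ge L_* .
\]
Enlarge $L_*$ so that $2C\log L\le\sqrt L$ and $1\le2\log L\le L-1$ in this range. Induction over intervals of unit length gives $N(L)\le N(L_*)L$ for $L\ge1$. Reinserting this gives $N(L)=O(\sqrt L\log L)$.

So $N(L)^2/L^{\sigma'}$ tends to zero, and it attains its maximum over $[n,\infty)$ at some point $L_n$. (This is the classical device of P\'olya peaks. In this proof $n$ is only an index.) Writing $H_n=N(L_n)$, we have
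\begin{equation}\label{eq:peak}
N(\tau L_n)^2\le\tau^{\sigma'}H_n^2,\qquad\tau\ge1 .
\end{equation}
By Helly's selection theorem and a diagonal argument, we may assume that $N(\tau L_n)/H_n$ and all $\lambda_j(\tau L_n)/H_n$ converge for every $\tau\ge1$. The function
\[
g(\tau)=\lim_{d\to\infty}\lim_{n\to\infty}N_d(\tau L_n)^2/H_n^2
\]
is nondecreasing, and $g(\tau)\le\tau^{\sigma'}$.

\emph{Step 2: the signal that is needed.} Fix $\bar\tau>1$ and put $L=\bar\tau L_n$. From $\K_\ell\le\K_L$, \eqref{eq:Sigma} and \eqref{eq:bessel},
\[
\int_{L_n}^L\langle\K_\ell\nu_\ell^u,\nu_\ell^u\rangle\dd\ell\le\int_{L_n}^L\langle\Sigma_L^2h_\ell,h_\ell\rangle\dd\ell\le CN(L)^2\le C\bar\tau^{\sigma'}H_n^2 .
\]
Hence $\sqrt{L_n}\,\langle\K_\ell\nu_\ell^u,\nu_\ell^u\rangle/H_n^2$, as a function of $\tau=\ell/L_n$, tends to zero in $L^1(1,\bar\tau)$. After passing to a further subsequence, it tends to zero for almost every $\tau\ge1$.

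For such $\tau$ and $\ell=\tau L_n$, put
\[
K_n=\K_\ell/H_n,\qquad m_n=z\,(\Ef_F(\ell)H_n)^{-1/2}\,\nu_\ell^u .
\]
By \eqref{eq:crit}, $m_n$ is critical for $K_n$, and by \eqref{eq:contra}, $\langle K_nm_n,m_n\rangle\to0$. Also $\|K_n\|_\HS\ge1$. The two parts of Lemma~\ref{lem:shift} give $\liminf\|m_n\|^2\ge z\sqrt{2\max\{g(\tau),c_0\}}$, where $c_0>0$ depends only on $\alpha$ and $\beta$. Using \eqref{eq:contra} once more, we obtain for almost every $\tau\ge1$
\begin{equation}\label{eq:need}
\liminf_{n\to\infty}\frac{\sqrt{L_n}\,S_u(\tau L_n)}{H_n}\ge f(\tau):=\kappa\sqrt{2\sigma\max\{g(\tau),c_0\}/\tau}.
\end{equation}

\emph{Step 3: the signal that is available.} Let $\chi\ge0$ be continuous with compact support in $(1,\bar\tau)$. For a family with profile $v$, and with $L=\bar\tau L_n$, define
\[
J_n(v)=\frac1{H_n\sqrt{L_n}}\int\chi(\ell/L_n)S_v(\ell)\dd\ell,\qquad
\Xi_n=\frac1{\sqrt{L_n}}\int\chi(\ell/L_n)\,h_\ell\otimes h_\ell\dd\ell .
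\]
Then $\|\Xi_n\|_\op\to0$ by \eqref{eq:bessel}. By \eqref{eq:gram} and dominated convergence,
\[
\|\Xi_n\|_\HS^2=\iint\chi(\tau)\chi(\tau+y/L_n)\,\mathcal G_L(\tau L_n,\tau L_n+y)^2\dd y\dd\tau\to\|\chi\|_2^2\|v\star v\|_2^2 .
\]
Splitting off the $d$ leading eigenvalues of $\Sigma_L$ gives
\[
H_nJ_n(v)=\tr(\Sigma_L\Xi_n)\le dN(L)\|\Xi_n\|_\op+N_d(L)\|\Xi_n\|_\HS .
\]
Letting first $n$ and then $d$ tend to infinity, we find
\begin{equation}\label{eq:avail}
\limsup_nJ_n(v)\le\|v\star v\|_2\|\chi\|_2\sqrt{g(\bar\tau)} .
\end{equation}
For $\kappa=\kappa_0$, the choice $v=u$ and \eqref{eq:planch} yield
\begin{equation}\label{eq:key}
\limsup_nJ_n(u)\le\kappa\|\chi\|_2\sqrt{2g(\bar\tau)} .
\end{equation}

\emph{Step 4: the improvement for weights.} We prove \eqref{eq:key} with $\kappa=\kappa_1$ when $\varphi=\varphi_w$. For large $R$, let
\[
v(y)=k_1(y)\mathbf 1\{y\ge-R\}-\big(a_R+b_R(y-R)\big)e^{-y/2}\mathbf 1\{R-1\le y\le R\},
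\]
where $a_R$ and $b_R$ are chosen such that $\int ve^{y/2}\dd y=\int(y-R)ve^{y/2}\dd y=0$. The matrix of this linear system is invertible and does not depend on $R$, so $a_R,b_R=O(R)$. Thus $v\to k_1$ in $L^1$ and in $L^2$ as $R\to\infty$. By Young's inequality and \eqref{eq:planch},
\begin{equation}\label{eq:approx}
\|v\star v\|_2\big/\|k_1\star v\|_2^2\to1/\sqrt2 .
\end{equation}
For fixed $R$, the translates $v_\ell=v(\cdot-\ell)$, $\ell\ge R$, form a family with profile $v$.

We first bound the mass of $\omega$. By \eqref{eq:Sv}, \eqref{eq:Sigma} and \eqref{eq:gram}, there is $y_0$ such that for $y\ge y_0$
\[
\frac12\|k_1\star v\|_2^2\int_{y_0}^y\omega\dd s\le\int_R^{2y}S_v\dd\ell
\le N(2y)\Big\|\int_R^{2y}h_\ell\otimes h_\ell\dd\ell\Big\|_\HS\le C\sqrt y\,N(2y).
\]
With \eqref{eq:peak}, this gives for all large $n$
\begin{equation}\label{eq:mass}
\int_0^{\tau L_n}\omega\dd s\le C\tau^\sigma H_n\sqrt{L_n},\qquad\tau\ge1 .
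\end{equation}

Now take any family with a profile $v$, including $(u_\ell)$. By \eqref{eq:Sv} and the uniform continuity of $\chi$, the difference
\[
\int\chi(\ell/L_n)(k_1\star v_\ell)(s)^2\dd\ell-\|k_1\star v\|_2^2\,\chi(s/L_n)
\]
tends to zero uniformly in $s>0$, and it is bounded by $Ce^{-\theta s}$ for $s>2\bar\tau L_n$. Integrating against $\omega$ and using \eqref{eq:mass}, we get
\[
J_n(v)=\|k_1\star v\|_2^2\,\Omega_n+o(1),\qquad\Omega_n=\frac1{H_n\sqrt{L_n}}\int\chi(s/L_n)\omega(s)\dd s .
\]
The number $\Omega_n$ does not depend on the profile. So \eqref{eq:avail} and \eqref{eq:approx} imply $\limsup\Omega_n\le\|\chi\|_2\sqrt{g(\bar\tau)/2}$. Since $\|k_1\star u\|_2^2=2\kappa_1$, this proves \eqref{eq:key}.

\emph{Step 5: conclusion.} By \eqref{eq:need}, \eqref{eq:key} and Fatou's lemma, $\int\chi f\le\kappa\|\chi\|_2\sqrt{2g(\bar\tau)}$ for all $\chi$ as above. Taking the supremum over $\chi$ with $\|\chi\|_2=1$ gives
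\[
\sigma G(\bar\tau)\le g(\bar\tau),\qquad\text{where}\quad G(\bar\tau)=\int_1^{\bar\tau}\max\{g(\tau),c_0\}\frac{\mathrm d\tau}\tau ,
\]
for every $\bar\tau>1$. Hence $\tau G'(\tau)\ge\sigma G(\tau)$ almost everywhere, and $G(2)>0$. It follows that $g(\tau)\ge\sigma G(2)(\tau/2)^\sigma$ for $\tau\ge2$. This contradicts $g(\tau)\le\tau^{\sigma'}$.\hfill$\square$

\subsection{The examples}

We begin with estimates for features of the form \eqref{eq:form}, where $|k(y)|\le Ce^{-\theta|y|}$ and $\omega(s)\le Ce^{(1-\epsilon)s}$ for some $\epsilon>0$.

Let $S_M(L)$ be the value of $\|\nu\|^2$ for $r(x)=e^{-x}$. Then $S_M(L)=\int_0^\infty\omega\,(k\star\bar u_L)^2\dd s$, where
\[
\bar u_L(x)=B_L(r,r)^{-1/2}\,Q_Lr(x)\,e^{x/2-\Lambda_L(x)},\qquad x\ge0 .
\]
By \eqref{eq:proj}, $B_L(r,r)\to1$ and $\bar u_L(x)\to e^{-x/2}$. Using also $1+L\le(1+x)(1+|x-L|)$, we find $|\bar u_L(x)|\le C(1+x)^8e^{-x/2}$. Dominated convergence gives
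\begin{equation}\label{eq:SM}
S_M(L)\to S_M^\infty:=\int_0^\infty\omega(s)\Big(\int_0^\infty k(x-s)e^{-x/2}\dd x\Big)^2\dd s .
\end{equation}

The operator $\K_L$ has the kernel $\sqrt{\omega(s)\omega(t)}\,\mathcal R_L(s,t)$, where
\begin{gather*}
\mathcal R_L(s,t)=\int_0^\infty k(x-s)k(x-t)e^{-\Lambda_L(x)}\dd x-\sum_{i=1}^2f_i(s)f_i(t),\\
f_i(s)=\int_0^\infty k(x-s)p_i(x)e^{(x-L)/2-\Lambda_L(x)}\dd x .
\end{gather*}
Here $|f_i(s)|\le Ce^{-\theta|s-L|}$ and $e^{-\Lambda_L(x)}\le Ce^{-(x-L)_+}$. Consequently
\begin{equation}\label{eq:R}
|\mathcal R_L(s,t)|\le Ce^{-\theta|s-t|},\qquad\mathcal R_L(s,s)\le Ce^{-2\theta(s-L)_+},
\end{equation}
and $\mathcal R_L(\tau L,\tau L+y)\to(k\star k)(y)$ for $0<\tau<1$.

Suppose in addition that $\omega$ is bounded and tends to $1$. Then $\|\K_L\|_\op\le C$ by Schur's test. As $\mathcal R_L$ is positive semidefinite, \eqref{eq:R} implies $\mathcal R_L(s,t)^2\le Ce^{-\theta|s-t|-\theta(s-L)_+}$. Dominated convergence gives $N(L)^2\sim L\|k\star k\|_2^2$, and \eqref{eq:Sv} gives $S_u(L)\to\|k\star u\|_2^2$.

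The operators $\K_L/N(L)$ tend to zero in operator norm, and their critical shifts are bounded by Lemma~\ref{lem:shift}(a). So the last assertion of Lemma~\ref{lem:shift}(b) applies. With \eqref{eq:crit}, it yields
\begin{equation}\label{eq:stat}
\sqrt L\,\Ef_M(L)\to\frac{z\,S_M^\infty}{\sqrt2\,\|k\star k\|_2},\qquad
\sqrt L\,\Ef_F(L)\to\frac{z\,\|k\star u\|_2^2}{\sqrt2\,\|k\star k\|_2}.
\end{equation}

\emph{Proof of Theorem \ref{thm:phase}.}
Here $k=k_1$ and $\omega(s)=e^{(1-a)s}$, so that
\[
S_M^\infty=\int_0^\infty(s-s^2/2)^2e^{-as}\dd s\in(0,\infty).
\]
For $a=1$ this equals $2$, and the two limits follow from \eqref{eq:stat} and \eqref{eq:planch}. Moreover, the substitution $E=2e^y$ shows that
\[
\kappa_1\le2\|u\|_2^2=\iota^{-1}\Big(\frac14+\Big(\frac{6\log2}{\pi^2}-\frac12\Big)^2\Big)<1 .
\]

Now let $a\ne1$. For $0<a<2$, we use \eqref{eq:Sv} with $2\theta>|1-a|$ and obtain
\begin{equation}\label{eq:Sa}
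e^{-(1-a)L}S_u(L)\to\int_\R e^{(1-a)y}(k_1\star u)(y)^2\dd y\in(0,\infty).
\end{equation}
By \eqref{eq:rho} and \eqref{eq:R},
\begin{equation}\label{eq:trace}
\max\{S_M(L),S_u(L)\}\le N(L)\le\tr\K_L\le C\max\{1,e^{(1-a)L}\}.
\end{equation}
Thus $N(L)\asymp e^{(1-a)L}$ for $a<1$, and $N(L)\asymp1$ for $a>1$. Since $\Ef_M\asymp S_M/N$ and $\Ef_F\asymp S_u/N$, it remains to find the order of $S_u$ for $a\ge2$.

Put $f=e^{-\Lambda_L}Q_L\Lambda_L$. Integration by parts gives
\[
(k_1\star u_L)(s)=\frac{e^{-(s+L)/2}}{I(\Lambda_L)^{1/2}}\big(sf(0)+\Delta(s)\big),\qquad\Delta(s)=\int_0^s(s-x)e^xf'(x)\dd x .
\]
By \eqref{eq:QL}, $f(0)\sim6L/\pi^2$ and $|f'|\le Ce^{-\Lambda_L/2}$. So $|\Delta(s)|\le Ce^s$ for $s\le L$, and $|\Delta(s)|\le Ce^L(1+s-L)$ for $s>L$. For $a\ge2$ this implies $\int_0^\infty\Delta(s)^2e^{-as}\dd s=O(L)$. Therefore
\[
S_u(L)\sim\frac{\eta f(0)^2}{\iota}\int_0^\infty s^2e^{-as}\dd s\asymp\eta L^2 .
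\]
This completes the table. Together with Theorem~\ref{thm:sharp}, it proves \eqref{eq:main}.\hfill$\square$

\medskip
\emph{Proof of Theorem \ref{thm:ex}.}
(a) We have $e^{-x/2}u(x-s)=e^{-s/2}f(x-s)$, where $f(y)=e^{-y/2}u(y)$ is not affine and has bounded first and second derivatives. So $\varphi$ is a feature. It has the form \eqref{eq:form} with $k=u$ and $\omega(s)=1+c_*e^{-s}$. By \eqref{eq:stat} and \eqref{eq:planch}, $\sqrt L\,\Ef_F(L)\to z\kappa_0$ for every $c_*\ge0$. The inner integral in \eqref{eq:SM} equals $e^{-s/2}\int_{-s}^\infty f(y)\dd y$, which does not vanish identically. Hence $S_M^\infty\to\infty$ as $c_*\to\infty$, and the limit of $\sqrt L\,\Ef_M(L)$ exceeds $z\kappa_0$ when $c_*$ is large.

(b) Fix $L$. By Slutsky's lemma and contiguity, the statistic has the same limit laws as $T_n$ with the weight $e^{-2s}+e^{-L/2}e^{-s/2}$. The quantities $\tr\K_L$, $S_M(L)$ and $S_u(L)$ are linear in the weight. By \eqref{eq:trace}, the trace is bounded in $L$. For large $L$, the first summand of the weight keeps $S_M(L)$ away from zero by \eqref{eq:SM}, and the second does the same for $S_u(L)$ by \eqref{eq:Sa}. The constants in \eqref{eq:rho} do not depend on the weight, so the claim follows.\hfill$\square$

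\end{document}
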